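# Interactive Regret Ratio Minimization in Multi-Objective Submodular Maximization with Few Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who combines $d$ submodular objectives with unknown nonnegative weights can be served by a precomputed family of solutions, but the family may need size exponential in $d$. In this paper, we show that a number of questions nearly linear in $d$ can replace it. We assume value oracles for the objectives and a user who correctly tells which of two *feasible* solutions is better. For every fixed $\epsilon>0$, our algorithms run in expected polynomial time and ask $O(d(\log(dr)+1/\epsilon))$ comparisons in expectation, where $r$ is the largest size of a feasible solution. The regret ratio is at most $1/e+\epsilon$ for monotone objectives under a knapsack or a matroid constraint. It is at most $1/2+\epsilon$ in expectation for nonnegative objectives without constraints. The constants $1/e$ and $1/2$ are optimal for polynomially many value queries even when the weights are known, and $\Omega(d)$ comparisons are necessary. We also show that an oracle maximizing nonnegative weighted sums is not by itself enough to obtain such a result.

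## Introduction

Submodular functions model coverage, diversity and influence in tasks such as summarization and advertising. One task often involves several of these criteria, and different users weigh them differently. Users are rarely able to state their weights, although they can say which of two solutions they prefer.

Soma and Yoshida (2017) addressed this situation by computing in advance a family of solutions with a small *regret ratio*. Such a family contains a good solution for every nonnegative combination of the $d$ objectives. Given an $\alpha$-approximation algorithm, they obtained regret ratio $1-\alpha+O(1/k)$ with $k$ solutions when $d=2$. They left the analysis of their polytope method for larger $d$ open.

However, no precomputed family scales to many objectives. To approach the best approximation ratios, it needs $2^{\Omega(d)}$ solutions (Theorem 15). The natural remedy is to let the user's answers guide the computation. If the user could compare lotteries or artificial vectors of objective values, binary search would reveal the weights. With actual solutions there are two obstacles: (i) Comparisons may not determine the weights, even approximately. (ii) The optimal approximation algorithms add, average and divide function values, and they make many more decisions than a person could review.

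### Our contributions

We show that these obstacles cost only an arbitrarily small loss in the approximation ratio for three standard settings. The objectives are nonnegative and are given by value oracles, and the user answers correctly. Each algorithm asks

$$O\big(d\,(\log(dr)+1/\epsilon)\big)$$

comparisons in expectation, all between feasible solutions. Here $r$ is the largest size of a feasible solution, and $n$ below is the size of the ground set.

| Setting | Regret ratio | Expected time |
|---|---|---|
| Monotone, knapsack (Theorem 10) | $1/e+\epsilon$ | $\mathrm{poly}(n,d,1/\epsilon)$ |
| Monotone, matroid (Theorem 11) | $1/e+\epsilon$ | $\mathrm{poly}(n)\,(dr/\epsilon)^{2^{O(1/\epsilon)}}$ |
| Non-monotone, unconstrained (Theorem 12) | $1/2+\epsilon$ in expectation | $(nd/\epsilon)^{O(1/\epsilon^3)}$ |

The constants $1/e$ and $1/2$ cannot be lowered with polynomially many value queries, even for $d=1$ (Nemhauser and Wolsey 1978; Feige, Mirrokni, and Vondrák 2011). For small fixed $\epsilon$, the number of comparisons is optimal up to a factor $O(\log(dr))$. To our knowledge, when $d$ is part of the input, no earlier polynomial-time algorithm attained these ratios with $\mathrm{poly}(d,\log n)$ comparisons.

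Our main tool, the *labeling method*, does not try to learn the weights. It assigns one of $O(d/\delta)$ labels to each solution that an algorithm inspects, so that solutions with the same label have values within $\delta$ of each other, relative to the optimum. It uses $O(d\log(2d/\delta))$ expected comparisons, however many solutions are inspected. The *enumeration method* then reaches the optimal ratios from equality of labels alone.

Finally, we show that some structure of the constraint must be used. If the constraint is accessible only through an oracle maximizing nonnegative weighted sums, exponentially many calls are needed for any constant ratio (Theorem 16).

### Related Work

Regret ratio was introduced for explicit point sets by Nanongkai et al. (2010). Feng and Qian (2021) and Wang, Zheng, and Meng (2023) gave trade-offs between size and regret for submodular objectives with general $d$. Their bounds on the size are exponential in $d$.

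Nanongkai et al. (2012) introduced interactive regret minimization, allowing artificial points in the questions. Xie, Wong, and Lall (2019) required real points. Building on Kane et al. (2017), Zhang, Tatti, and Gionis (2023) and Cohen-Addad et al. (2025) showed that few comparisons between real points suffice. Their general algorithms process the entire point set, which has exponential size in our setting. Cohen-Addad et al. also give efficient algorithms for several linear problems, using cutting planes and ties between solutions. Shao et al. (2023) obtain nearly linear query bounds for Markov decision processes.

For submodular objectives, Benabbou et al. (2021) interleave questions with greedy and local search. The closest result in approximation quality is a recent preprint (arXiv:2612.48037). It attains ratio $1-1/e-\epsilon$ under a matroid constraint from comparisons alone, in polynomial time for fixed $\epsilon$. It needs no known objectives, but it compares arbitrary sets, and its bound on the number of comparisons is polynomial in $n$.

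We use several existing ideas. Asking about options that are tied at the center of a polytope of weights is a heuristic from conjoint analysis (Toubia, Hauser, and Simester 2004). Cutting only in directions of large width is used in contextual search (Lobel, Paes Leme, and Vladu 2018). Keeping one solution per rounded value goes back to Ibarra and Kim (1975). Our three analyses adapt those of Sviridenko (2004), Buchbinder and Feldman (2024), and Buchbinder et al. (2012). The last also uses a potential similar to that of Chen, Feldman, and Karbasi (2019).

## Preliminaries

Let $[k]=\{1,\dots,k\}$, and let $E$ be a ground set of size $n$. We write $X+u$ and $X-u$ for $X\cup\{u\}$ and $X\setminus\{u\}$, and put $f(u\mid X)=f(X+u)-f(X)$. A function $f$ is *submodular* if $f(u\mid X)\ge f(u\mid Y)$ whenever $X\subseteq Y$ and $u\notin Y$. It is *monotone* if all these marginals are nonnegative.

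For objectives $f_1,\dots,f_d$, let $\boldsymbol f(X)=(f_1(X),\dots,f_d(X))^\top$ and $f_{\boldsymbol a}(X)=\boldsymbol a^\top\boldsymbol f(X)$. Values are rational, and time bounds suppress a polynomial in their encoding length. Matroids are given by independence oracles. Throughout, $\epsilon\in(0,1/2)$.

### Interactive regret minimization

**Definition 1.** We are given value oracles for submodular functions $f_1,\dots,f_d:2^E\to\mathbb R_+$ and a constraint $\mathcal C\subseteq 2^E$. A user has a hidden vector $\boldsymbol a^*\in\mathbb R_+^d$. In a *comparison*, we present two sets in $\mathcal C$, and the user names one with the larger value of $f_{\boldsymbol a^*}$, breaking ties arbitrarily. The goal is to find $X\in\mathcal C$ with a small regret ratio

$$1-\frac{f_{\boldsymbol a^*}(X)}{\max_{Y\in\mathcal C}f_{\boldsymbol a^*}(Y)}.$$

We write $f=f_{\boldsymbol a^*}$ and $r=\max_{X\in\mathcal C}|X|\ge1$, and we let $O\in\mathcal C$ maximize $f$.

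We normalize the instance by the coordinate-wise maximum method of Soma and Yoshida (2017). For each $i$, compute $Z_i\in\mathcal C$ with $f_i(Z_i)\ge\frac13\max_{X\in\mathcal C}f_i(X)$. This takes deterministic polynomial time in all three settings (Sviridenko 2004; Fisher, Nemhauser, and Wolsey 1978; Buchbinder et al. 2012). Discard the objectives with $f_i(Z_i)=0$, which vanish on $\mathcal C$, and scale the others so that $f_i(Z_i)=1/3$.

Scaling $\boldsymbol a^*$ changes neither the answers nor the regret ratio. Since $a^*_if_i(Z_i)\le f(O)$, we may assume

$$f(O)=1,\qquad \boldsymbol a^*\in[0,3]^d,\qquad \boldsymbol f(X)\in[0,1]^d\quad(X\in\mathcal C).\tag{1}$$

The exception is $f(O)=0$. Then $\boldsymbol a^*=\boldsymbol 0$, every solution is optimal, and our bounds on time and comparisons hold with the same proofs.

### Geometric Interpretation

A comparison of $X$ and $Y$ reveals a side of the hyperplane $\{\boldsymbol a:f_{\boldsymbol a}(X)=f_{\boldsymbol a}(Y)\}$ on which $\boldsymbol a^*$ lies. We maintain a polytope containing $\boldsymbol a^*$ and measure progress by its volume.

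**Lemma 2** (Grünbaum 1960)**.** *A closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.*

**Lemma 3.** *Let $\boldsymbol a$ be uniform in a convex body $K\subseteq\mathbb R^d$. If the range of $\boldsymbol a^\top\boldsymbol z$ on $K$ has length $W>0$, then the density of $\boldsymbol a^\top\boldsymbol z$ is at most $d/W$.*

*Proof.* By scaling, assume $\|\boldsymbol z\|_2=1$. Take a section of $K$ orthogonal to $\boldsymbol z$, with $(d-1)$-dimensional volume $A$. The body contains the two cones over this section whose apexes minimize and maximize $\boldsymbol a^\top\boldsymbol z$. Hence $\mathrm{vol}(K)\ge AW/d$, and the density at this section is $A/\mathrm{vol}(K)\le d/W$. ∎

The next fact is obtained by averaging nearly uniform samples.

**Lemma 4** (Dyer, Frieze, and Kannan 1991; Bertsimas and Vempala 2004)**.** *Let $K\subseteq[0,4]^d$ be a polytope given by rational inequalities and containing an axis-parallel cube of side $w/d$. In time polynomial in $1/w$ and the description of $K$, a randomized algorithm finds a point of $K$ that, with probability at least $1/2$, is within $\ell_1$-distance $w$ of the centroid.*

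## Algorithms

In this section, we first turn comparisons into labels. We then use labels to construct a polynomial-size family that contains a good solution for the user.

### Labeling method

Fix a precision $\delta\in(0,1)$, and let $w=\delta/(60d)$ and $N=\lfloor 2/w\rfloor$.

**Definition 5.** A *procedure* is a deterministic algorithm that may query a labeling $\lambda:\mathcal C\to\{0,\dots,N\}$ and halts for every labeling. A run is *faithful* if all queried sets $X,Y$ with $\lambda(X)=\lambda(Y)$ satisfy $|f(X)-f(Y)|\le\delta$.

Faithful labels need not approximate the true values, or even be ordered like them. This weak requirement makes them cheap to obtain.

We label each set by its rounded value under an estimated centroid $\boldsymbol c$ of the current polytope $K$. Consider two sets with the same label. If their values are close for every vector in $K$, no question is needed. Otherwise, their comparison cuts $K$ near its centroid in a direction of large width, and either answer removes a constant fraction of the volume. Algorithm 1 gives the details.

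---

**Algorithm 1** Labeling method

**Input:** A procedure $P$. The polytope $K$ and the point $\boldsymbol c$ persist between calls. Initially, $K=[0,4]^d$ and $\boldsymbol c$ is its center.

1. Run $P$ with $\lambda(X)=\min\{N,\lfloor f_{\boldsymbol c}(X)/w\rfloor\}$. Let $\mathcal Q$ be the family of queried sets.
2. **if** some $X\in\mathcal Q$ has $f_{\boldsymbol c}(X)>2$ **then** add the inequality $f_{\boldsymbol a}(X)\le3/2$ to $K$.
3. **else if** some $X,Y\in\mathcal Q$ have $\lambda(X)=\lambda(Y)$ and $\max_{\boldsymbol a\in K}|f_{\boldsymbol a}(X)-f_{\boldsymbol a}(Y)|>\delta$ **then** ask the user to compare one such pair. Naming the winner $X$, add $f_{\boldsymbol a}(X)-f_{\boldsymbol a}(Y)\ge-w$ to $K$.
4. **else return** the output of $P$.
5. Recompute $\boldsymbol c$ by Lemma 4, and restart from Line 1.

---

**Lemma 6.** *The polytope $K$ always contains the cube $\boldsymbol a^*+[0,w/d]^d$. If $\boldsymbol c$ is within $\ell_1$-distance $w$ of the centroid of $K$, then an inequality added in Line 2 or 3 removes at least a quarter of the volume of $K$.*

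*Proof.* By (1), the cube lies in $[0,4]^d$. Each of its points satisfies $f_{\boldsymbol a}(X)\le1+w\le3/2$ for all $X\in\mathcal C$. If $f(X)\ge f(Y)$, each of its points also satisfies $f_{\boldsymbol a}(X)-f_{\boldsymbol a}(Y)\ge-w$. This proves the first claim.

Let $\bar{\boldsymbol c}$ be the centroid. In Line 2, we have $f_{\bar{\boldsymbol c}}(X)>2-w>3/2$. By Lemma 2, at least a $1/e$ fraction is removed.

In Line 3, put $\boldsymbol z=\boldsymbol f(X)-\boldsymbol f(Y)\in[-1,1]^d$. Since the test in Line 2 failed, no label was truncated, and so $|\boldsymbol c^\top\boldsymbol z|\le w$. Thus $|\bar{\boldsymbol c}^\top\boldsymbol z|\le2w$, and the range of $\boldsymbol a^\top\boldsymbol z$ on $K$ has length at least $\delta-2w\ge\delta/2$. For uniform $\boldsymbol a\in K$, Lemmas 2 and 3 give

$$\begin{aligned}
\Pr[\boldsymbol a^\top\boldsymbol z<-w]
&\ge\Pr[\boldsymbol a^\top\boldsymbol z\le\bar{\boldsymbol c}^\top\boldsymbol z]-\Pr[-w\le\boldsymbol a^\top\boldsymbol z\le2w]\\
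&\ge\frac1e-3w\cdot\frac{2d}{\delta}=\frac1e-\frac1{10}>\frac14. \qquad ∎
\end{aligned}$$

**Theorem 7.** *Assume (1), and apply Algorithm 1 to a sequence of procedures, each of which may depend on the earlier outputs. Every returned output comes from a faithful run. The expected total number of restarts, and hence of comparisons, is $O(d\log(2d/\delta))$. The expected time is polynomial in $d$, $1/\delta$ and the total worst-case time of the procedures.*

*Proof.* We have $\boldsymbol a^*\in K$ at all times, so a run that reaches Line 4 is faithful.

Call $\boldsymbol c$ *accurate* if it meets the condition of Lemma 6. The volume of $K$ starts at $4^d$, never increases, and stays at least $(w/d)^d$. Therefore, at most $L=d\log_{4/3}(4d/w)$ accurate points are followed by a restart.

A new point is drawn only at a restart, and it is accurate with conditional probability at least $1/2$. The number of restarts is thus stochastically dominated by the number of fair coin tosses needed to obtain $\lfloor L\rfloor+1$ heads. This number has mean at most $2(L+1)$ and an exponential tail.

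Line 3 needs two linear programs for each pair of queried sets. Together with Lemma 4, this gives the time bound. ∎

The precision enters the number of comparisons only through a logarithm. We can therefore afford a precision fine enough to resolve the effect of a single element. A coarser precision serves for the final choice.

**Corollary 8.** *Given a nonempty list $\mathcal S\subseteq\mathcal C$ and $\eta\in(0,1)$, we can find $X\in\mathcal S$ with $f(X)\ge\max_{Y\in\mathcal S}f(Y)-\eta$. This takes $O(d\log(2d/\eta)+d/\eta)$ expected comparisons and expected time polynomial in $n$, $d$, $|\mathcal S|$ and $1/\eta$.*

*Proof.* Start a fresh copy of Algorithm 1 with precision $\eta$. Apply it to the procedure that labels all of $\mathcal S$ and keeps one set per label. Then find the best of the $O(d/\eta)$ remaining sets by successive comparisons. ∎

### Enumeration method

Labels do not tell us whether a move is an improvement. Instead, we make every move and discard the states whose labels have been seen before.

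A *search space of width $m$* consists of states, one of which is initial. Each state $\sigma$ has a list of neighbors and $m$ feasible sets $X_1(\sigma),\dots,X_m(\sigma)$. Its *signature* is the vector of the labels of these sets.

---

**Algorithm 2** Enumeration method

**Input:** A search space with initial state $\sigma_0$.

1. $\mathcal R\leftarrow\{\sigma_0\}$.
2. **while** $\mathcal R$ has an unprocessed state $\sigma$ **do** process $\sigma$: for each neighbor $\sigma'$, add $\sigma'$ to $\mathcal R$ unless its signature already occurs in $\mathcal R$.
3. **return** $\mathcal R$.

---

**Lemma 9.** *Algorithm 2 returns at most $(N+1)^m$ states. Let $\omega_1,\dots,\omega_m\ge0$, and let $\sigma$ maximize $\Phi(\sigma)=\sum_j\omega_jf(X_j(\sigma))$ over $\mathcal R$. If the run is faithful, then every neighbor $\sigma'$ of $\sigma$ satisfies*

$$\Phi(\sigma')\le\Phi(\sigma)+\delta\sum_j\omega_j.$$

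*Proof.* The states in $\mathcal R$ have distinct signatures. Some $\tau\in\mathcal R$ has the signature of $\sigma'$, so $\Phi(\sigma')\le\Phi(\tau)+\delta\sum_j\omega_j$. Finally, $\Phi(\tau)\le\Phi(\sigma)$. ∎

Thus $\mathcal R$ contains an approximate local optimum of a potential that the algorithm cannot evaluate and the user cannot compare.

**Analysis for the knapsack case.** Here a simple variant suffices, in which we keep the cheapest set for each label.

**Theorem 10.** *Let the objectives be monotone, and let $\mathcal C=\{X:\kappa(X)\le b\}$ for positive additive costs $\kappa$. We can find a solution with regret ratio at most $1/e+\epsilon$, using $O(d(\log(dr)+1/\epsilon))$ expected comparisons and $\mathrm{poly}(n,d,1/\epsilon)$ expected time.*

*Proof.* Apply Theorem 7 with $\delta=\epsilon/(2r)$ to the following procedure. For each feasible $Z$ with $|Z|\le3$, let $\mathcal L_0=\{Z\}$. To form $\mathcal L_{t+1}$, label all feasible sets $S+u$ with $S\in\mathcal L_t$ and $u\notin S$, and keep a cheapest set for each label. Output all the lists. Each has at most $N+1$ sets, and $\mathcal L_t$ is empty for $t>r$.

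We show that some listed set has value at least $1-1/e-r\delta$. This is clear if $|O|\le3$. Otherwise, let $Z$ consist of the first three elements chosen by the greedy algorithm for $f$ within $O$. By submodularity, $f(u\mid Z)\le f(Z)/3$ for all $u\in O$.

Put $b'=b-\kappa(Z)>0$. Take the largest $t$ for which some $S\in\mathcal L_t$ satisfies

$$1-f(S)\le(1-f(Z))\,e^{-\kappa(S\setminus Z)/b'}+t\delta.\tag{2}$$

This inequality holds for $t=0$. If $O\subseteq S$, we are done. Otherwise, we have $\sum_{u\in O\setminus S}f(u\mid S)\ge1-f(S)$ and $\kappa(O\setminus S)\le b'$. Hence some $u\in O\setminus S$ has $f(u\mid S)\ge(1-f(S))\kappa(u)/b'$, and so

$$1-f(S+u)\le(1-f(Z))\,e^{-\kappa((S+u)\setminus Z)/b'}+t\delta.$$

If $S+u$ were feasible, its representative in $\mathcal L_{t+1}$ would cost no more and would lose at most $\delta$ in value. That representative would satisfy (2) for $t+1$, a contradiction. Thus $\kappa((S+u)\setminus Z)>b'$, and

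$$1-f(S)\le\frac{1-f(Z)}e+\frac{f(Z)}3+r\delta\le\frac1e+\frac\epsilon2.$$

Apply Corollary 8 with $\eta=\epsilon/2$. ∎

**Analysis for the matroid case.** We use the potential of Buchbinder and Feldman (2024), which builds on Filmus and Ward (2014). It involves only a constant number of sets, all of them independent. We include their calculation to track the error.

**Theorem 11.** *Let the objectives be monotone, and let $\mathcal C$ consist of the independent sets of a matroid. We can find a solution with regret ratio at most $1/e+\epsilon$, using $O(d(\log(dr)+1/\epsilon))$ expected comparisons and $\mathrm{poly}(n)(dr/\epsilon)^{2^{O(1/\epsilon)}}$ expected time.*

*Proof.* Let $\ell=\lceil1/\epsilon\rceil$ and $\delta=\epsilon/(4r\ell)$. A state is a partition $(S_1,\dots,S_\ell)$ of a base $S$, with empty parts allowed. Its $2^\ell$ feasible sets are $S_J=\bigcup_{j\in J}S_j$ for $J\subseteq[\ell]$. A neighbor is obtained by removing some $u\in S$ and inserting an element $v$ into any part, provided $S-u+v$ is a base. We allow $v=u$. Run Algorithm 2 through Theorem 7.

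Put $\rho=(1+1/\ell)^\ell$, $\omega_0=\omega_{\ell+1}=0$, and

$$\omega_i=(1+1/\ell)^{i-1}\Big/\binom{\ell-1}{i-1}\qquad(i\in[\ell]).$$

Summing a geometric series gives

$$\sum_J\omega_{|J|}\frac{|J|}\ell=\ell(\rho-1),\qquad A:=\sum_J\omega_{|J|}\le\ell^2(\rho-1).$$

Consider the returned state that maximizes $\sum_J\omega_{|J|}f(S_J)$. By monotonicity, we may take $O$ to be a base. There is a bijection $\pi:S\to O$ fixing $S\cap O$ such that each $S-u+\pi(u)$ is a base (Brualdi 1969).

Let $u\in S_k$. By monotonicity and submodularity, removing $u$ and inserting $\pi(u)$ into part $j$ changes $f(S_J)$ by at least

$$\mathbf 1[j\in J]\,f(\pi(u)\mid S_J)-\mathbf 1[k\in J]\,f(u\mid S_J-u).$$

Apply Lemma 9 to this neighbor, average over $j\in[\ell]$, and sum over $u\in S$. We have $\sum_{v\in O}f(v\mid S_J)\ge1-f(S_J)$. For $k\in J$, we also have $\sum_{u\in S_k}f(u\mid S_J-u)\le f(S_J)-f(S_{J-k})$. Therefore,

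$$\sum_J\omega_{|J|}\frac{|J|}\ell(1-f(S_J))\le\sum_J\omega_{|J|}\sum_{k\in J}\big(f(S_J)-f(S_{J-k})\big)+rA\delta.$$

Move all values of $f$ to the right. For $|J|=i$, the coefficient of $f(S_J)$ is $i(1+1/\ell)\omega_i-(\ell-i)\omega_{i+1}$. This is negative for $i=0$, zero for $0<i<\ell$, and $\ell\rho$ for $i=\ell$. Hence $\ell(\rho-1)\le\ell\rho f(S)+rA\delta$. Since $(1+1/\ell)\rho\ge e$, we obtain

$$f(S)\ge1-\frac1\rho-r\ell\delta\ge1-\frac1e-\frac\epsilon e-\frac\epsilon4.$$

Apply Corollary 8 to the returned bases with $\eta=\epsilon/4$. The time bound follows because at most $(N+1)^{2^\ell}$ states are processed, each with at most $rn\ell$ neighbors. ∎

**Analysis for the unconstrained case.** The double greedy algorithm (Buchbinder et al. 2012) maintains sets $X\subseteq Y$ and decides each element of $Y\setminus X$ with a probability given by a ratio of marginals. Labels do not reveal this ratio. Moreover, two pairs $(X,Y)$ with the same labels may exclude different parts of $O$, so we cannot simply merge them.

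We instead decide the elements in a constant number of random groups. Within a group, the required probabilities arise from local optima of a family of potentials of width two. Algorithm 2 finds all of these at once.

---

**Algorithm 3** Enumeration without constraints

**Parameters:** $\beta=\epsilon/34$, $T=\lceil\beta^{-3}\rceil$, $\delta=\beta/n$.

1. Independently, put each element in $X_0$ with probability $\beta$, outside $Y_0$ with probability $\beta$, and in $Y_0\setminus X_0$ otherwise, where $X_0\subseteq Y_0$. Set $\mathcal L_0=\{(X_0,Y_0)\}$ and $U=Y_0\setminus X_0$.
2. **for** $t=1,\dots,T$ **do**
   - Draw $G\subseteq U$ by including each element independently with probability $p_t=1/(T-t+1)$. Set $U\leftarrow U\setminus G$.
   - In one call to Algorithm 1, run Algorithm 2 for every $(X,Y)\in\mathcal L_{t-1}$. The states are the sets $B\subseteq G$, neighbors differ in one element, and the two sets of $B$ are $X\cup B$ and $(Y\setminus G)\cup B$.
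   - Let $\mathcal L_t$ consist of these pairs of sets for all returned $B$, and also for $B=\emptyset$ and $B=G$.
3. Apply Corollary 8 with $\eta=\epsilon/2$ to $\{X:(X,X)\in\mathcal L_T\}$.

---

**Theorem 12.** *Let the objectives be nonnegative and submodular, and let $\mathcal C=2^E$. Algorithm 3 has expected regret ratio at most $1/2+\epsilon$. It uses $O(d(\log(dn)+1/\epsilon))$ expected comparisons and $(nd/\epsilon)^{O(1/\epsilon^3)}$ expected time.*

For the proof, we follow a random path $(X_t,Y_t)\in\mathcal L_t$, which is used only in the analysis. Suppose the path is at $(X,Y)$ when $G$ is drawn. With probability $\beta$ it takes $B=G$, and with probability $\beta$ it takes $B=\emptyset$. Otherwise, it draws $s$ uniformly from $[0,1]$ and takes the first returned set $B_s$ that maximizes

$$\Phi_s(B)=(1-s)f(X\cup B)+s\,f((Y\setminus G)\cup B).$$

For $u\in Y\setminus X$, define

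$$\begin{aligned}
x_u&=f(u\mid X),&\Delta_u^+&=x_u-f(u\mid(X\cup G)-u),\\
y_u&=-f(u\mid Y-u),&\Delta_u^-&=y_u+f(u\mid(Y\setminus G)-u),
\end{aligned}$$

and let $\Delta_u=\Delta_u^++\Delta_u^-$. By submodularity, $\Delta_u^+$ and $\Delta_u^-$ lie in $[0,x_u+y_u]$. The quantity $D_t=\sum_{u\in G}\Delta_u$ measures how much the marginals can change within iteration $t$.

**Lemma 13.** $\mathbb E\sum_{t=1}^TD_t\le2\beta$.

*Proof.* Let $\Psi_{t-1}=p_t\sum_{u\in Y\setminus X}(x_u+y_u)$ at the start of iteration $t$, and let $\Psi_T=0$. Condition on the history before this iteration.

Suppose $t<T$. For $u\notin G$, neither $x_u$ nor $y_u$ increases. The choice $B=G$ lowers $x_u$ by $\Delta_u^+$, and the choice $B=\emptyset$ lowers $y_u$ by $\Delta_u^-$. Moreover, $\Delta_u$ depends only on $G-u$, so it is independent of the event $u\in G$. Using $p_{t+1}(1-p_t)=p_t$, we obtain

$$\mathbb E\Psi_t\le p_t\sum_{u\in Y\setminus X}(x_u+y_u-\beta\,\mathbb E\Delta_u)=\Psi_{t-1}-\beta\,\mathbb ED_t.$$

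The bound $\mathbb E\Psi_t\le\Psi_{t-1}-\beta\,\mathbb ED_t$ also holds for $t=T$, because $D_T\le2\Psi_{T-1}$. Thus $\beta\,\mathbb E\sum_tD_t\le\mathbb E\Psi_0$.

Let $F(p)$ be the expected value of $f$ on a set $R_p$ that contains each element independently with probability $p$. Its derivative $F'(p)=\sum_u\mathbb Ef(u\mid R_p-u)$ is nonincreasing. As $0\le F\le1$, we have $F'(\beta)\le1/\beta$ and $-F'(1-\beta)\le1/\beta$. Therefore,

$$\mathbb E\Psi_0=\frac{1-2\beta}T\big(F'(\beta)-F'(1-\beta)\big)\le\frac2{\beta T}\le2\beta^2. \qquad ∎$$

Next, put $O_t=(O\cup X_t)\cap Y_t$ and $H_t=D_t+|G|\delta$.

**Lemma 14.** *Condition on everything before the path chooses $B$ in iteration $t$. There is $\Gamma_t\ge0$ such that*

$$\begin{aligned}
\mathbb E[f(X_t)+f(Y_t)]-f(X_{t-1})-f(Y_{t-1})&\ge(1-2\beta)\Gamma_t-7H_t,\\
f(O_{t-1})-\mathbb Ef(O_t)&\le\tfrac12(1+2\beta)\Gamma_t+3H_t.
\end{aligned}$$

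*Proof.* Fix $u\in G$, and write $x=x_u$, $y=y_u$ and $h=\Delta_u+\delta$. Since $x+y\ge0$, the number $M=\max\{x,y\}$ bounds both $|x|$ and $|y|$.

Let $\theta(s)=(1-s)x-sy$. Define $p=\Pr_s[\theta(s)>0]$ and $\gamma=px+(1-p)y$. If $x,y>0$, then $p=x/(x+y)$ and $\gamma=(x^2+y^2)/(x+y)$. Otherwise, $p\in\{0,1\}$ and $\gamma=M$. In both cases,

$$M\le2\gamma,\qquad\max\{(1-p)x,\,py\}\le\gamma/2.\tag{3}$$

We show that $q=\Pr_s[u\in B_s]$ is close to $p$. For every $B\subseteq G$, the difference $\Phi_s(B+u)-\Phi_s(B-u)$ is within $\Delta_u$ of $\theta(s)$. By Lemma 9, we have $u\in B_s$ when $\theta(s)>h$, and $u\notin B_s$ when $\theta(s)<-h$. Hence $|q-p|$ is at most the length $L$ of the interval $\{s\in[0,1]:|\theta(s)|\le h\}$.

If $L>0$, the slope of $\theta$ has absolute value at least $M-h$. Thus $L(M-h)\le2h$, which gives

$$M|q-p|\le3h.\tag{4}$$

The overall probability that $u\in B$ is $\pi=\beta+(1-2\beta)q$. From (3), (4) and $x+y\ge0$, we get

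$$\begin{aligned}
\pi x+(1-\pi)y&\ge(1-2\beta)\gamma-6h,\\
\max\{(1-\pi)x,\,\pi y\}&\le\beta M+\tfrac12(1-2\beta)\gamma+3h\le\tfrac12(1+2\beta)\gamma+3h.
\end{aligned}\tag{5}$$

Now decide the elements of $G$ one at a time. Adding $u\in B$ to the smaller set increases its value by at least $x_u-\Delta_u$. Removing $u\in G\setminus B$ from the larger set increases its value by at least $y_u-\Delta_u$.

All intermediate sets between $O_{t-1}$ and $O_t$ lie between $X$ and $Y$. So removing $u\in O\cap(G\setminus B)$ loses at most $x_u$, and adding $u\in B\setminus O$ loses at most $y_u$.

Let $\Gamma_t$ be the sum of $\gamma$ over $u\in G$. Summing (5) proves both claims. ∎

*Proof of Theorem 12.* The path ends with $X_T=Y_T=O_T$. Put $V=\mathbb Ef(X_T)$, $\Gamma=\mathbb E\sum_t\Gamma_t$ and $H=\mathbb E\sum_tH_t$. By Lemma 13, $H\le2\beta+n\delta=3\beta$.

For a nonnegative submodular function, independently sampling the elements of $O$ with probability $p$ and all others with probability $q$ gives expected value at least $p(1-q)f(O)$ (Feige, Mirrokni, and Vondrák 2011, Lemma 2.3). Hence $\mathbb Ef(O_0)\ge(1-\beta)^2\ge1-2\beta$. Summing Lemma 14 and using $f\ge0$ yields

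$$(1-2\beta)\Gamma\le2V+7H,\qquad 1-2\beta-V\le\tfrac12(1+2\beta)\Gamma+3H.$$

Since $\beta\le1/10$, we have $(1+2\beta)/(1-2\beta)\le1+5\beta\le3/2$. Using $V\le1$, we obtain $1-2\beta-V\le V+5\beta+9H$. Thus $V\ge1/2-17\beta=1/2-\epsilon/2$. The final selection loses at most a further $\epsilon/2$.

Theorem 7 bounds the comparisons over all $T$ calls together. Each pair has at most $(N+1)^2+2$ successors, which gives the time bound. ∎

## Lower Bound

In this section, we prove two limitations. The first is a standard counting argument that covers both precomputed families and interactive algorithms.

**Theorem 15.** *Let $d\ge12$, $h=\lfloor d/12\rfloor$ and $\alpha\in(1/3,1]$. There is a monotone instance with a cardinality constraint, and also an unconstrained instance, with the following property. Suppose a randomized algorithm asks at most $q$ yes-or-no questions of any kind and outputs at most $k$ feasible sets. If, for every $\boldsymbol a^*$, these include an $\alpha$-approximate solution with probability at least $p$, then*

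$$2^qk\ge p\exp\big(2h(\alpha-1/3)^2\big).$$

*Proof.* For the first instance, take $h$ blocks of three elements, one objective $\mathbf 1[u\in X]$ for each element $u$, and the constraint $|X|\le h$. The user puts weight one on a uniformly random element of each block, independently across blocks.

For the second, take $h$ blocks of four elements. Use one objective $\mathbf 1[u\in X,\ v\notin X]$ for each of the twelve ordered pairs in a block. In each block, the user independently picks two random elements and puts weight $1/4$ on the four pairs leading from them to the other two. A fixed set satisfies at most four pairs per block, and each pair receives weight with probability $1/3$.

Pad both instances with zero objectives. In both, the optimum is $h$. The value of a fixed feasible set is a sum of $h$ independent variables in $[0,1]$, with total mean at most $h/3$. By Hoeffding's inequality, this set is $\alpha$-approximate with probability at most $\exp(-2h(\alpha-1/3)^2)$.

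Once its coins are fixed, the algorithm has at most $2^qk$ possible output sets. A union bound finishes the proof. ∎

With $q=0$, this shows that a precomputed family needs size $2^{\Omega(d)}$ for any fixed $\alpha>1/3$.

With $k=1$, it shows that the guarantees of Theorems 10–12 require $\Omega(d)$ expected comparisons when $\epsilon\le1/10$. Indeed, an expected approximation ratio of at least $0.4$ implies ratio at least $0.35$ with probability at least $1/13$. Stopping after 26 times the worst-case expected number of comparisons loses probability at most $1/26$.

The methods of Soma and Yoshida (2017) use the constraint only through an algorithm for nonnegative weighted sums. Our results cannot be obtained at that level of generality.

**Theorem 16.** *Let $\alpha\in(0,1)$, let $b>2/\alpha$ and $h\ge1$ be integers, and let $d=bh$. Suppose an algorithm knows the objectives, but accesses $\mathcal C$ only through an oracle returning an exact maximizer of $f_{\boldsymbol a}$ for a given $\boldsymbol a\ge\boldsymbol0$. It may compare returned sets any number of times and must output one of them. To find an $\alpha$-approximate solution with probability at least $1/2$, it needs at least $\frac12\exp(2d/b^3)$ oracle calls in the worst case, even for modular objectives.*

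*Proof.* Let $E=[h]\cup([h]\times[b])$. For $(i,j)\in[h]\times[b]$, define

$$f_{ij}(X)=\mathbf 1[i\in X]+\frac b{2h}\mathbf 1[(i,j)\in X].$$

Choose $j_1,\dots,j_h\in[b]$ independently and uniformly, and put $A=\{(i,j_i):i\in[h]\}$. Let $\mathcal C=\{\{1\},\dots,\{h\},A\}$, and let $\boldsymbol a^*$ be the indicator vector of $A$. Each set $\{i\}$ has value $1$ for the user, while $A$ has value $b/2$. So only $A$ is $\alpha$-approximate. The user and the oracle break ties by fixed rules, with the oracle favoring the sets $\{i\}$.

Fix a nonzero query $\boldsymbol a$, scaled so that $\max_if_{\boldsymbol a}(\{i\})=\max_i\sum_ja_{ij}=1$. The oracle returns $A$ only if $\frac1h\sum_ia_{ij_i}>2/b$. The terms $a_{ij_i}$ are independent, lie in $[0,1]$, and have means at most $1/b$. By Hoeffding's inequality, this event has probability at most $\exp(-2h/b^2)$.

Fix the algorithm's coins. Until $A$ is returned, all comparisons are ties, so the queries follow a sequence that does not depend on $A$. A union bound over this sequence proves the claim. ∎

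## Conclusions

We showed that $O(d(\log(dr)+1/\epsilon))$ expected comparisons between feasible solutions suffice to come within $\epsilon$ of the optimal approximation ratios in three settings: monotone objectives under a knapsack constraint, monotone objectives under a matroid constraint, and nonnegative objectives without constraints. A precomputed family needs exponential size for the same guarantees.

Our results are theoretical and assume correct answers. In the last two settings, the exponent of the running time depends on $\epsilon$. Removing this dependence, and closing the logarithmic gap in the number of comparisons, remain open.
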